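# Sharp Joint Bounds for the Mean Response Curve with Monotone Instrumental Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Studies that combine a monotone instrumental variable with monotone treatment response report a table of bounds on arm-specific means and average treatment effects. Each bound is attained by a population of its own, so the table might admit response curves that no population generates. This paper proves that it does not: every curve that satisfies the sharp table is attained, with or without conditional monotone treatment selection. For bounded outcomes and three or more treatments, a restriction on the instrument has this property for all data if and only if it defines a connected lattice. The joint identified set is a deformed associahedron. Its structure gives closed-form sharp bounds on every linear contrast and an exact criterion for several bounds to be attained together.

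**Keywords:** Monotone Instrumental Variables, Joint Sharpness, Partial Identification, Associahedron

**JEL classification:** C14, C21, C26

## 1 Introduction

Manski (1997) and Manski and Pepper (2000) bounded mean potential outcomes using monotone treatment response (MTR) and monotone instrumental variables (MIV). Park (2025) completed the sharpness argument for the combined assumptions and derived the sharp bound on each average treatment effect (ATE). He did the same under the conditional monotone treatment selection (cMTS) assumption of Lafférs (2013). These results concern one or two treatments at a time. Many questions concern the whole mean response curve. Could returns be constant? Could they all accrue at one step? Which allocation of treatments minimizes maximum regret?

This paper asks what is lost when the identified set of the curve is replaced by the table of Park's bounds. The answer is that nothing is lost. The arm-specific bounds and his lower bounds on the ATEs define the joint identified set exactly, so every restriction involving three or more treatments follows from them. Park regards his new lower bound as having little practical importance. It turns out to supply exactly the inequalities that were missing from the joint set.

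The paper then determines which assumptions on the instrument have this property. In the bounded-outcome model, they are those whose admissible vectors of conditional means form a connected set closed under pointwise maxima and minima. Finally, the joint set is shown to be the set of distribution functions compatible with one interval-censored variable. This yields sharp bounds on all linear contrasts and a classification of the shapes that the set can take.

Linear programming can test a given curve or bound a given contrast numerically (Lafférs 2019), but it does not reveal which inequalities suffice for all data. Kurisu, Okamoto and Otsu (2026) study joint sharpness under monotonicity assumptions across the coordinates of an object-valued outcome, at a fixed treatment. Manski (2023) represents monotone binary responses by threshold doses and studies minimax regret with trial data. To my knowledge, the joint set across treatments under MIV and MTR has not been described analytically.

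Several tools are borrowed. Random intervals are standard in partial identification (Beresteanu, Molchanov and Molinari 2012). The main construction is modeled on the earliest-deadline rule for matching intervals to points (Glover 1967), and the converse is in the spirit of lattice comparative statics (Topkis 1998). The polytopes that appear are known in combinatorics (Loday 2004; Postnikov 2009; Bergeron and Pilaud 2024). The last section applies the results to Park's estimates of the returns to language skills.

## 2 Theoretical Results

Treatments are $1,\dots,K$ with $K\ge2$. The instrument takes values in a finite set $\mathcal Z$, with $p_z=\mathrm P[Z=z]>0$. A *population* is a law of $(Y(1),\dots,Y(K),D,Z)$ that reproduces the observed law of $(Y,D,Z)$, where $Y=Y(D)$. This notation incorporates SUTVA and the exclusion restriction.

For $f\in\mathbb R^{\mathcal Z}$, write $\langle f\rangle=\sum_zp_zf_z$. Inequalities between vectors, the maximum $\vee$, the minimum $\wedge$ and the positive part are coordinatewise, and "increasing" is meant weakly. Define

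$$n_d=(\mathbb E[Y(d)\mid Z=z])_{z\in\mathcal Z},\qquad \theta_d=\mathbb E[Y(d)]=\langle n_d\rangle .$$

**Assumption 1** (MTR). *$Y(1)\le\dots\le Y(K)$ almost surely.*

**Assumption 2** (Instrument restriction). *$n_d\in M$ for all $d$, where $M\subseteq[0,1]^{\mathcal Z}$ is a known compact set containing the constant vectors $\mathbf 0$ and $\mathbf 1$.*

**Assumption 3** (Bounded outcomes). *$Y(d)\in[0,1]$ for all $d$.*

**Assumption 4** (cMTS). *$\mathbb E[Y(d)\mid D=e,Z=z]$ is finite and increasing in $e$, for all $d$ and $z$.*

MIV is the case in which $\mathcal Z$ is totally ordered and $M$ consists of the increasing vectors.

The *bounded model* imposes Assumptions 1–3. The *selection model* imposes Assumptions 1, 2 and 4. In the selection model, every pair $(d,z)$ is taken to have positive probability and $m_{d,z}=\mathbb E[Y\mid D=d,Z=z]$ to lie in $[0,1]$. Under MIV the latter is only a choice of units.

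Let $\Theta$ be the set of curves $\theta=(\theta_1,\dots,\theta_K)$ generated by populations that satisfy the model. Throughout, the data are compatible with the model, so $\Theta\neq\emptyset$. The *table* lists the infimum and supremum over $\Theta$ of every $\theta_d$ and every $\theta_d-\theta_c$. It is *complete* if every vector that satisfies all these bounds belongs to $\Theta$.

The bounds within an instrument cell are

$$\ell_{d,z}=\mathbb E[Y\,\mathbb I\{D\le d\}\mid Z=z],\qquad u_{d,z}=\mathbb E[Y\,\mathbb I\{D\ge d\}+\mathbb I\{D<d\}\mid Z=z]$$

in the bounded model, and

$$\ell_{d,z}=\mathbb E[m_{D,z}\wedge m_{d,z}\mid Z=z],\qquad u_{d,z}=\mathbb E[m_{D,z}\vee m_{d,z}\mid Z=z]$$

in the selection model, where compatibility forces $m_{d,z}$ to increase in $d$. In both models,

$$\ell_1\le\dots\le\ell_K=u_1\le\dots\le u_K. \tag{1}$$

Call $M$ a *lattice* if it is closed under $\vee$ and $\wedge$. In that case let $s_d$ be the least element of $M$ above $\ell_d$, and $i_d$ the greatest element of $M$ below $u_d$. These exist by compactness and increase in $d$. Under MIV they are the familiar envelopes $s_{d,z}=\max_{z'\le z}\ell_{d,z'}$ and $i_{d,z}=\min_{z'\ge z}u_{d,z'}$. Following Park, put

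$$L_d=\langle s_d\rangle,\qquad U_d=\langle i_d\rangle,\qquad L_{d,c}=\langle(s_d-i_c)^+\rangle\quad(c<d).$$

**Proposition 1.** *In either model, if $M$ is a connected lattice, then*

$$\Theta=\{\theta:\ L_d\le\theta_d\le U_d\text{ for all }d,\quad \theta_d-\theta_c\ge L_{d,c}\text{ for all }c<d\}. \tag{2}$$

*In particular, the table is complete under MIV and MTR, with or without cMTS.*

*Proof.* Only validity is shown here. Attainment, and all later proofs, follow the references. Any admissible population has $n_d\in M$ and $\ell_d\le n_d\le u_d$. Hence $s_d\le n_d\le i_d$. With MTR this gives $n_d-n_c\ge(s_d-i_c)^+$ for $c<d$. Averaging over $z$ gives the inequalities in (2). ∎

It is convenient to set $\theta_0=0$, $\theta_{K+1}=1$, $s_0=i_0=\mathbf 0$ and $s_{K+1}=i_{K+1}=\mathbf 1$. Every inequality in (2) then reads $\theta_d-\theta_c\ge L_{d,c}$ for some $0\le c<d\le K+1$. Call this *row* $(c,d)$.

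Completeness does not follow merely because the assumptions compare two quantities at a time. To see this, drop the instrument and the outcome bounds, and assume $0\le Y(d+1)-Y(d)\le1$, a smooth version of MTR (Kim et al. 2018). Let $K=3$ and $Y=0$, and let $D$ be $1$ or $3$ with equal probability. The attainable curves are

$$\tfrac12(-x_3-x_4,\ x_1-x_4,\ x_1+x_2),\qquad x\in[0,1]^4 .$$

The curve $(0,0,1)$ satisfies every sharp bound on a mean or an ATE. It is not attainable, since $\theta_1=0$ and $\theta_3=1$ force $\theta_2=1/2$. Averaging over subpopulations has created a restriction on three treatments. Proposition 1 says that this never happens in the two models above.

Attainment rests on two lemmas. The first is due to Park (2025, Lemmas 1 and 2), and a short proof is included to keep the paper self-contained.

**Lemma 1.** *In either model, an array $(n_1,\dots,n_K)$ is generated by a population satisfying the assumptions other than Assumption 2 if and only if $n_1\le\dots\le n_K$ and $\ell_d\le n_d\le u_d$ for all $d$.*

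The second is the new step. It distributes a prescribed curve across the instrument cells.

**Lemma 2.** *Let $M$ be a connected lattice, and let $\theta$ satisfy the inequalities in (2). Then there are $n_1\le\dots\le n_K$ in $M$ with $s_d\le n_d\le i_d$ and $\langle n_d\rangle=\theta_d$ for all $d$.*

The construction passes through the treatments once. When the average must rise, it first raises the cells that later lower bounds will force up soonest. The only obstacle is that such a cell may reach its current upper bound. The quantity $L_{d,c}$ measures exactly how much of the rise must then be postponed.

The condition on $M$ cannot be weakened.

**Proposition 2.** *Fix $K\ge3$, $\mathcal Z$, and a set $M$ as in Assumption 2. In the bounded model, the table is complete for every compatible distribution of $(Y,D,Z)$ if and only if $M$ is a connected lattice.*

Besides MIV, connected lattices include mean independence, monotonicity in a partially ordered instrument, and MIV conditional on discrete covariates. They also include bounded-variation restrictions $|f_z-f_{z'}|\le\delta_{z,z'}$ (Manski and Pepper 2018), and any combination of these examples.

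Requiring conditional means to be increasing *and concave* in $z\in\{1,2,3\}$ does not give a lattice, because $(0,\frac12,1)\vee(\frac12,\frac12,\frac12)$ is not concave. Neither does monotonicity in an unspecified direction. Under those assumptions even a table of sharp bounds can discard information.

From now on, $M$ is a connected lattice and either model applies. Let $T$ be uniform on $(0,1)$ and independent of $Z$. Counting over $d=1,\dots,K$, define

$$A=\#\{d:i_{d,Z}<T\},\qquad B=\#\{d:s_{d,Z}<T\}.$$

Then $0\le A\le B\le K$. Brackets with integer endpoints such as $[A,B]$ will denote intervals of integers. For an interval $I\subseteq[0,K]$, let $w_I=\mathrm P[[A,B]=I]$, and let $\Delta_I$ be the simplex of probability vectors supported on $I$.

**Proposition 3.** *A curve $\theta$ belongs to $\Theta$ if and only if $\theta_d=\mathrm P[X<d]$ for all $d$, for some integer random variable $X$ with $A\le X\le B$. Equivalently, the identified set of the increments $(\theta_{k+1}-\theta_k)_{k=0}^K$ is the Minkowski sum $\sum_Iw_I\Delta_I$. The weights are*

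$$w_{[a,b]}=L_{b+1,a}-L_{b,a}-L_{b+1,a+1}+L_{b,a+1},$$

*where $L_{d,c}=0$ for $d\le c$.*

Since the weights are second differences of the table, the following conclusions need no further access to the data. Associate with row $(c,d)$ the *block* $[c,d-1]$.

**Corollary 1.**

*(a) For any $\gamma\in\mathbb R^K$, the identified set of $\sum_d\gamma_d\theta_d$ is the closed interval with endpoints*

$$\sum_Iw_I\min_{k\in I}\sum_{d>k}\gamma_d\qquad\text{and}\qquad\sum_Iw_I\max_{k\in I}\sum_{d>k}\gamma_d .$$

*(b) A family of rows holds with equality in a single population if and only if no interval $I$ with $w_I>0$ is covered by those blocks of the family that do not contain $I$.*

*(c) For each $d$, a single population maximizes $\theta_d-\theta_e$ for all $e$ at once. The maximum $R_{d,e}$ is $U_d-L_e$ for $e<d$, zero for $e=d$, and $-L_{e,d}$ for $e>d$.*

Part (c) reduces treatment choice to the table. Suppose treatment $e$ has known cost $\kappa_e$ and is assigned to a random fraction $q_e$ of the population. The maximum regret is then $\max_d\sum_eq_e(R_{d,e}-\kappa_d+\kappa_e)$. A minimax-regret allocation therefore solves a $K\times K$ matrix game.

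Part (b) has a geometric reading. Draw row $(c,d)$ as the chord from $c$ to $d+1$ in a polygon with vertices $0,\dots,K+2$. Two chords do not cross exactly when their blocks are nested or have a gap between them. An interval covered by such blocks lies inside one of them, so noncrossing rows can always be attained together. Two crossing rows cannot if the union of their blocks has positive weight.

Noncrossing chords index the faces of the associahedron, and $\sum_Iw_I\Delta_I$ is that polytope when every weight is positive (Postnikov 2009). The next result shows that exactly one weight is forced to vanish. Call an interval *proper* if it is not $[0,K]$, and let $C_j=\frac1{j+1}\binom{2j}{j}$.

**Proposition 4.**

*(a) Always $w_{[0,K]}=0$. Conversely, every sum $\sum_Iw_I\Delta_I$ over proper intervals with nonnegative weights occurs, up to translation and positive scaling, in the bounded model under MIV with a binary outcome.*

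*(b) $\Theta$ has at most $K(K+3)/2-1$ facets and at most $C_{K+1}-C_{K-1}$ vertices. Both numbers are attained when every proper interval has positive weight. In that case each inequality in (2), except the one for $\theta_K-\theta_1$, defines its own facet.*

With five treatments there can be 19 facets and 118 vertices. Of Park's lower bounds on ATEs, only the one comparing the two extreme treatments is always redundant. The random interval nevertheless has positively related endpoints under MIV, which limits how much any one of these bounds can gain over the arm-specific bounds.

**Proposition 5.** *Under MIV, for $1\le c<d\le K$,*

$$(L_d-U_c)^+\le L_{d,c}\le L_d(1-U_c).$$

*Hence $L_{d,c}-(L_d-U_c)^+\le1/4$. Equality is attained in the bounded model with $K=3$.*

## 3 Empirical Example

Park (2025) re-estimates the bounds of Gonzalez (2005) on mean log wages at five levels of English proficiency. Table 1 reproduces his arm-specific bounds. I treat his rounded estimates as population values from data compatible with each model, and ignore sampling error. The inequalities in (2) hold in any units, so no rescaling is needed.

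**Table 1: Arm-specific bounds from Park (2025) and the steepest attainable linear curves**

| $d$ | MIV+MTR bounds | Linear curve | MIV+MTR+cMTS bounds | Linear curve |
|---|---|---|---|---|
| 1 | 1.054, 1.812 | 1.054 | 1.679, 2.008 | 1.725 |
| 2 | 1.189, 2.113 | 1.585 | 1.838, 2.014 | 1.838 |
| 3 | 1.360, 2.257 | 2.115 | 1.948, 2.052 | 1.951 |
| 4 | 1.777, 2.646 | 2.646 | 2.014, 2.100 | 2.065 |
| 5 | 2.034, 4.410 | 3.177 | 2.034, 2.178 | 2.178 |

*Note: Park's cMTS estimates omit one instrument category and so refer to a different population.*

Park reports six of the ten lower bounds on ATEs. Since $L_{d,c}$ increases in $d$ and decreases in $c$, none of the ten exceeds $L_{5,1}$. This is 0.222 without cMTS and 0.026 with it.

Consider first a constant average return per proficiency level. The arm-specific bounds cap it at $(U_4-L_1)/3\approx0.531$ without cMTS and at $(U_5-L_2)/3\approx0.113$ with it. The corresponding lines, shown in Table 1, satisfy every arm-specific bound, and their slopes exceed $L_{5,1}$. By Proposition 1, each is generated by a population. Constant returns are thus compatible with both models, and both caps are sharp.

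Consider next whether the whole return could accrue at one step, without cMTS. Park reports $L_{4,1}=0$, so the curve $(1.8,1.8,1.8,1.8,2.1)$ satisfies (2). The entire return could therefore come at the last step. The curve $(1.8,2.1,2.1,2.1,2.1)$ satisfies (2) if and only if $L_{5,2}=0$, and a positive $L_{5,2}$ excludes every curve that is flat after the first step. Whether the entire return could come at the first step thus depends on a single unreported entry.

This suggests reporting the arm-specific bounds together with all the lower bounds on ATEs. A reader can then recover everything that the model and the data imply about the mean response curve.

## Proof of Lemma 1

Condition on $Z=z$ and suppress $z$.

*Necessity.* MTR orders the $n_d$. In the bounded model,

$$Y\,\mathbb I\{D\le d\}\le Y(d)\le Y\,\mathbb I\{D\ge d\}+\mathbb I\{D<d\}.$$

In the selection model, $\mathbb E[Y(d)\mid D=e]$ increases in both indices and equals $m_d$ when $e=d$. So $m_d$ increases in $d$, and $\mathbb E[Y(d)\mid D=e]$ lies between $m_d$ and $m_e$. Taking expectations gives $\ell_d\le n_d\le u_d$ in both cases.

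*Sufficiency.* We exhibit random variables $G_t$ that increase in the real parameter $t$ and have means continuous in $t$. For each $d$ there will be a range of $t$ on which $G_t=Y$ whenever $D=d$, and at whose ends $\mathbb E[G_t]$ equals $\ell_d$ and $u_d$.

In the bounded model, take an independent $V$ uniform on $(0,1)$ and set

$$G_t=Y\,\mathbb I\{D-V\le t\}+(1-Y)\,\mathbb I\{K+D-V\le t\}.$$

The range for $d$ is $d\le t\le K+d-1$. Note that $G_t\in\{0,Y,1\}$, so the outcome bounds hold and binary outcomes stay binary.

In the selection model, set $G_t=Y-m_D+r_t(m_D)$, where $r_t(x)=x\wedge t$ for $0\le t\le1$ and $r_t(x)=x\vee(t-1)$ for $1\le t\le2$. The range for $d$ is $m_d\le t\le1+m_d$. Here $\mathbb E[G_t\mid D=e]=r_t(m_e)$ increases in $e$, as cMTS requires.

Choose $t_d$ in the range for $d$ with $\mathbb E[G_{t_d}]=n_d$, and put $Y(d)=G_{t_d}$. Then $Y(D)=Y$. If $t_d\le t_{d+1}$, then $Y(d)\le Y(d+1)$. Otherwise $Y(d)\ge Y(d+1)$, and $n_d\le n_{d+1}$ forces equality almost surely. So MTR holds. ∎

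## Proof of Lemma 2

Recall that compatibility gives $s_d\le i_d$. For $1\le d\le K$, let

$$H_d=\bigcup_{e=d}^{K}\{h\in M:s_e\le h\le s_{e+1}\}.$$

The set indexed by $e$ is the image of $M$ under the continuous map $h\mapsto(h\vee s_e)\wedge s_{e+1}$, so it is connected. Consecutive sets share a point. Thus $H_d$ is connected and contains $s_d$ and $\mathbf 1$. Every $h\in H_d$ satisfies $h\ge s_d$, and for each $e$ either $h\le s_e$ or $h\ge s_e$.

Start from $n_0=\mathbf 0$. We construct $n_1,n_2,\dots$ with the required properties while maintaining

$$\langle n_d\vee s_e\rangle\le\theta_e\qquad\text{for all }d<e\le K. \tag{3}$$

For $d=0$, this is $L_e\le\theta_e$. Given $n_{d-1}$, define

$$\varphi(h)=n_{d-1}\vee(h\wedge i_d),\qquad h\in H_d .$$

Each $\varphi(h)$ belongs to $M$. Since $s_d\le h\wedge i_d$ and $n_{d-1}\le i_{d-1}\le i_d$, it lies between $n_{d-1}\vee s_d$ and $i_d$. By (3) at step $d-1$,

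$$\langle\varphi(s_d)\rangle=\langle n_{d-1}\vee s_d\rangle\le\theta_d\le U_d=\langle\varphi(\mathbf 1)\rangle .$$

By connectedness, some $h\in H_d$ has $\langle\varphi(h)\rangle=\theta_d$. Put $n_d=\varphi(h)$.

It remains to check (3) for $e>d$. If $h\le s_e$, then $n_d\vee s_e=n_{d-1}\vee s_e$, and (3) is inherited from the previous step. If $h\ge s_e$, then $n_d\ge s_e\wedge i_d$, so $(s_e-n_d)^+\le(s_e-i_d)^+$. Therefore

$$\langle n_d\vee s_e\rangle=\theta_d+\langle(s_e-n_d)^+\rangle\le\theta_d+L_{e,d}\le\theta_e .\qquad∎$$

## Proof of Proposition 1

Let $\theta$ satisfy the inequalities in (2). Lemma 2 gives an increasing array in $M$ with averages $\theta_d$ and $\ell_d\le s_d\le n_d\le i_d\le u_d$. Lemma 1 gives a population that generates it. This proves (2). The table is at least as restrictive as the valid inequalities in (2), so it is complete. ∎

## Proof of Proposition 2

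Sufficiency is Proposition 1. For necessity, first note that any vectors in $[0,1]^{\mathcal Z}$ satisfying (1) are the cell bounds of some data with a binary outcome. With $\ell_0=\mathbf 0$ and $u_{K+1}=\mathbf 1$, take

$$\begin{aligned}\mathrm P[D=d,Y=1\mid Z=z]&=\ell_{d,z}-\ell_{d-1,z},\\ \mathrm P[D=d,Y=0\mid Z=z]&=u_{d+1,z}-u_{d,z}.\end{aligned} \tag{4}$$

Next, a set defined by bounds on coordinates and their differences is convex and closed under coordinatewise minima. If the table is always complete, $\Theta$ always has these two properties.

*$M$ is a lattice.* Take $f,g\in M$ and let $N=\{h\in M:h\ge f\wedge g\}$. The concave function $p\mapsto\min_{h\in N}\sum_zp_zh_z$ is differentiable almost everywhere. Every minimizer is a supergradient, so the minimizer is unique at a point of differentiability. Choose such a $p$ with positive entries, normalize it to sum to one, and call the minimizer $h^*$.

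Use (4) with $\ell_1=f\wedge g$, $\ell_2=f$, and all other cell bounds equal to $\mathbf 1$. This satisfies (1) because $K\ge3$. By Lemma 1, the arrays $(h^*,\mathbf 1,\dots,\mathbf 1)$ and $(f,f,\mathbf 1,\dots,\mathbf 1)$ are attainable. The minimum of their curves, $(\langle h^*\rangle,\langle f\rangle,1,\dots,1)$, is therefore in $\Theta$.

An array generating this curve has $n_1\in N$, so $n_1=h^*$ by uniqueness. It has $n_2\ge f$ and $\langle n_2\rangle=\langle f\rangle$, so $n_2=f$. MTR gives $h^*\le f$. Exchanging $f$ and $g$, with the same $p$, gives $h^*\le g$. Hence $f\wedge g=h^*\in M$.

Replacing outcomes by one minus outcomes and reversing the treatments preserves completeness and replaces $M$ by $\mathbf 1-M$. So $M$ is also closed under $\vee$.

*$M$ is connected.* Otherwise $M$ is the disjoint union of nonempty compact sets $M'$ and $M''$, with $\mathbf 1\in M'$. Fix any positive $p$ and let $f$ maximize $\langle\cdot\rangle$ on $M''$, so that $\langle f\rangle<1$. Use (4) with $\ell_1=f$ and all other cell bounds equal to $\mathbf 1$.

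Both $\langle f\rangle$ and $1$ are attainable values of $\theta_1$. By convexity, for each small $\varepsilon>0$ there is $h\in M$ with $h\ge f$ and $\langle h\rangle=\langle f\rangle+\varepsilon$. This $h$ lies in $M'$, and $0\le h_z-f_z\le\varepsilon/p_z$. Letting $\varepsilon\to0$ gives $f\in M'$, a contradiction. ∎

## Proof of Proposition 3

We have $A\ge c$ exactly when $i_{c,Z}<T$, and $B<d$ exactly when $T\le s_{d,Z}$. Hence

$$\mathrm P[c\le A,\ B<d]=L_{d,c}\qquad(0\le c<d\le K+1). \tag{5}$$

The probability is zero for $d\le c$. Inclusion–exclusion gives the formula for the weights.

If $A\le X\le B$, then $\mathrm P[c\le X<d]\ge L_{d,c}$ by (5). So the curve $\theta_d=\mathrm P[X<d]$ is in $\Theta$ by Proposition 1. Conversely, if $\theta\in\Theta$ is generated by the array $n$, then $X=\#\{d:n_{d,Z}<T\}$ lies in $[A,B]$ and satisfies $\mathrm P[X<d]=\langle n_d\rangle=\theta_d$.

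Finally, the increments of $\theta$ are the probabilities $\mathrm P[X=k]$, and the law of $X$ given $[A,B]=I$ can be any element of $\Delta_I$. This gives the Minkowski sum. ∎

## Proof of Corollary 1

(a) We have $\sum_d\gamma_d\theta_d=\mathbb E[\sum_{d>X}\gamma_d]$. Optimize over $X\in[A,B]$ pointwise. Intermediate values are attained by convexity.

(b) By (5), the slack in the row with block $J$ is $\mathrm P[X\in J,\ [A,B]\not\subseteq J]$. All slacks in the family vanish exactly when $X$ almost surely avoids each of its blocks that does not contain $[A,B]$. Such an $X$ exists exactly under the stated condition.

(c) The stated values are upper bounds by (2). Put $X=B\wedge(d-1)$ if $A<d$, and $X=B$ otherwise. Then $\theta_d=\mathrm P[A<d]=U_d$. For $e<d$, we get $\theta_e=\mathrm P[B<e]=L_e$. For $e>d$, we get $\theta_e-\theta_d=\mathrm P[d\le A,\ B<e]=L_{e,d}$. ∎

## Proof of Proposition 4

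(a) By (1), $i_1\le u_1=\ell_K\le s_K$. The event $[A,B]=[0,K]$ requires $s_{K,Z}<T\le i_{1,Z}$ and is therefore impossible.

For the converse, list the intervals of positive weight as $I_j=[a_j,b_j]$, $j=1,\dots,r$. Adding a singleton only translates the sum, so we may assume $r\ge1$. Scale the weights to sum to one. Define $\sigma^j,\tau^j\in[0,1]^K$ by

$$\sigma^j_d=\frac{j-1+\mathbb I\{d>b_j\}}r,\qquad\tau^j_d=\frac{j-1+\mathbb I\{d>a_j\}}r .$$

Both increase in $d$ and $j$, and $\sigma^j\le\tau^j$. Since $I_j$ is proper, $\tau^j_1\le\sigma^j_K$.

Give the instrument values $2j-1$ and $2j$ probability $w_{I_j}/2$ each. Use (4) to obtain the following cell bounds, listed over $d$:

$$\begin{aligned}z=2j-1:&\quad \ell=\sigma^j,&&u=(\sigma^j_K,1,\dots,1);\\ z=2j:&\quad \ell=(0,\dots,0,\tau^j_1),&&u=\tau^j.\end{aligned}$$

At both values, the MIV envelopes are $s=\sigma^j$ and $i=\tau^j$. The data are compatible, since $n=s$ is attainable by Lemma 1. Given either instrument value, $[A,B]=I_j$ when $(j-1)/r<T\le j/r$, and otherwise $[A,B]$ is $\{0\}$ or $\{K\}$. The set of increments is thus a translate of $r^{-1}\sum_jw_{I_j}\Delta_{I_j}$.

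(b) *Facets.* There are $K(K+3)/2$ inequalities in (2). Since $s_K\ge i_1$, we have $L_{K,1}=L_K-U_1$, so row $(1,K)$ is redundant. This gives the upper bound.

Suppose all proper intervals have positive weight. The intervals $[k,k+1]$ show that the polytope has dimension $K$. Take a proper block $J\ne[1,K-1]$. The face on which its row binds is

$$\sum_{I\subseteq J}w_I\Delta_I+\sum_{I\not\subseteq J}w_I\Delta_{I\setminus J}.$$

Write $\mathbf e_k$ for the unit vectors. Taking $I=J$ shows that the directions of this face include $\mathbf e_k-\mathbf e_{k'}$ for all $k,k'\in J$. They also include $\mathbf e_k-\mathbf e_{k'}$ for consecutive elements $k<k'$ of the complement of $J$: take $I=[k,k']$, which is proper because $J\neq[1,K-1]$. These directions span a space of dimension $K-1$, so the face is a facet. No two rows have positively proportional left sides, so these facets are distinct.

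*Vertices.* For $\psi\in\mathbb R^{K+1}$ with distinct entries, let $o(I)$ be the index that maximizes $\psi$ on $I$. The vertices are the points $\sum_Iw_I\mathbf e_{o(I)}$. Two such maps give the same vertex exactly when they agree on all intervals of positive weight, since otherwise $\psi$ is strictly smaller at the other point. It therefore suffices to count the restrictions of these maps to proper intervals.

On all subintervals of a set of $j$ consecutive points there are $C_j$ such maps. Indeed, the position of the overall maximum determines $o$ on the intervals containing it, and leaves independent problems to its left and right. This is the Catalan recursion.

The restriction to proper intervals determines $o([0,K])$ unless $o([0,K-1])=0$ and $o([1,K])=K$. In that exceptional case both endpoints exceed every interior entry. The restriction is then determined by the map on the $K-1$ interior points, which is arbitrary. So there are $C_{K-1}$ exceptional restrictions, each with exactly two extensions. The number of restrictions is $C_{K+1}-C_{K-1}$. ∎

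## Proof of Proposition 5

The first inequality is Jensen's. For the second, $(x-y)^+\le x(1-y)$ whenever $0\le x,y\le1$. Since $s_{d,z}$ increases in $z$ and $1-i_{c,z}$ decreases, Chebyshev's sum inequality gives

$$L_{d,c}\le\sum_zp_z\,s_{d,z}(1-i_{c,z})\le L_d(1-U_c).$$

Consequently,

$$L_{d,c}-(L_d-U_c)^+\le\min\{L_d(1-U_c),\,U_c(1-L_d)\}\le\sqrt{L_d(1-L_d)\,U_c(1-U_c)}\le\tfrac14 .$$

For equality, let $K=3$ and let $Z=1,2,3$ have probabilities $\frac14,\frac14,\frac12$. Given $Z=1$, let $(D,Y)$ be $(2,1)$ or $(1,0)$ with equal probability. Given $Z=2$ let it be $(1,0)$, and given $Z=3$ let it be $(3,1)$. Then $s_1=\mathbf 0$ and $i_2=i_3=\mathbf 1$, so $s_d\le i_d$ for all $d$ and the data are compatible. Moreover $s_2=(\frac12,\frac12,\frac12)$ and $i_1=(0,0,1)$. Hence $L_2=U_1=\frac12$ and $L_{2,1}=\frac14$. ∎
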